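# Quantifying the Similarity Needed to Sharpen Individual-Level Causal-Effect Bounds under Hidden Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how tight a bound on a conditional average treatment effect (CATE) can be when individuals come in groups of only $k$ look-alikes and the outcome distribution varies freely between groups. For bounded outcomes under the marginal sensitivity model, the tightest learnable bound exceeds the sharp bound by order exactly $1/k^2$. Regression on any fixed pseudo-outcome loses at least order $1/k$. We also show that the ignorance interval of Jesson et al. (2021), although not sharp, is optimal in two senses. For $k=1$ it is the tightest learnable interval that is exact for deterministic outcomes. For every fixed $k$, any regular interval nested strictly inside it slows learning from $n^{-1/2}$ to $n^{-1/4}$ or worse, where $n$ is the number of groups. Finally, for outcomes with $J$ levels, the sharp bound is learnable exactly when $k\ge J-1$, and we determine its minimax rate.

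## 1 Introduction

Could an unrecorded factor explain why a drug appears to help a patient? How many patients like her must be on record before the data can say how much such a factor could explain? Sensitivity analysis answers the first question with an interval, usually chosen without regard to the second.

Jesson et al. (2021) distinguish three reasons for ignorance about an individual's response to treatment: insufficient **similarity**, **overlap** and **context**. They treat context, meaning hidden confounding, with the interval that Kallus et al. (2019) derived from the marginal sensitivity model (MSM) of Tan (2006). They then widen that interval to account for the other two sources.

The interval of Kallus et al. is generally wider than the identified set. Dorn and Guo (2023) and Dorn et al. (2025) found the sharp endpoints, and the B-Learner of Oprescu et al. (2023) estimates them for individuals. Its error bound combines the rate for regressing the endpoint with nuisance terms, including the squared error of a conditional quantile estimate. If that quantile cannot be learned, the limit can remain valid but need not be sharp.

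This leaves a question about similarity and context together. **Among all valid intervals, which is the tightest that can be learned from a given amount of similarity?**

The closest tools come from property elicitation. Expected shortfall cannot be obtained by minimizing a scalar expected loss (Gneiting, 2011), and expectiles are the only law-invariant coherent risk measures that can (Ziegel, 2016). Casalaina-Martin et al. (2017) introduce losses that use $k$ outcomes at once. They show that coinciding mixtures from two level sets are an obstruction, an idea on which our lower bounds build. Frongillo et al. (2019) develop regression with such losses and prove a $2^{d/2}$ sample lower bound for the conditional variance on the hypercube. For learning a population of Bernoulli parameters from $k$ draws each, Tian et al. (2017) obtain the optimal Wasserstein error $1/k$. These works fix the target or classify targets by axioms. We optimize over every target that dominates the sharp bound.

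In Sections 3.2–3.4 we construct a learnable bound within $O(k^{-2})$ of sharp and prove that this order is optimal. In Section 3.5 we prove two optimality properties of the ignorance interval. In Section 4 we give exact rates for ordinal outcomes and sample-size exponents for high-dimensional covariates.

## 2 Similarity and Context in Causal Inference

A CATE interval is assembled from upper and lower bounds on $\mathbb E[Y^t\mid X=x]$ in the two treatment arms. We take $Y\in[0,1]$, fix an arm $t$, and study the upper bound. Lower bounds follow by replacing $Y$ with $1-Y$. Let $P_x$ be the law of $Y$ given $X=x$ and $T=t$. We assume the following.

1. **Context.** The MSM holds with a fixed $\Gamma>1$: conditioning on hidden confounders changes the odds of treatment by a factor of at most $\Gamma$.
2. **Overlap.** The nominal propensity of arm $t$ is a known constant $e\in(0,1)$.
3. **Similarity.** At each of $n$ distinct covariate values $x_i$ we observe $k$ outcomes from $P_i=P_{x_i}$. All $nk$ outcomes are independent, and no smoothness links the laws $P_i$.

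Assumption 3 is the sampling scheme of Neyman and Scott (1948). The case $k=1$ describes data in which nobody has a look-alike. Assumption 2 ensures that our lower bounds owe nothing to propensity estimation.

Put
$$
a=e+\frac{1-e}{\Gamma},\qquad b=e+(1-e)\Gamma,\qquad p=\frac{1-a}{b-a}=\frac1{\Gamma+1}<\frac12 .
$$
After rescaling its weights by $e$, the upper endpoint used by Jesson et al. is
$$
\overline\mu(P)=\sup_{w:[0,1]\to[a,b]}\frac{\mathbb E_P[w(Y)Y]}{\mathbb E_P[w(Y)]}.
$$
We write $\mu^\sharp(P)$ for the sharp endpoint, the largest conditional mean of $Y^t$ compatible with $P$ and the MSM.

A *bound* is any real function $B$ of the law $P$. It is *valid* if $B\ge\mu^\sharp$, and its *excess* is $\sup_P\{B(P)-\mu^\sharp(P)\}$.

To scale to high dimensions, a method must exploit simplicity of the function $x\mapsto B(P_x)$. At the least, it should succeed when this function is constant. We therefore define
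$$
R_{n,k}(B)=\inf\Big\{\varepsilon:\ \text{some }\hat\theta\text{ has }\Pr(|\hat\theta-\theta|>\varepsilon)\le\tfrac14\text{ whenever }B(P_1)=\dots=B(P_n)=\theta\Big\},
$$
allowing randomized estimators. We call $B$ *$k$-learnable* if $R_{n,k}(B)\to0$ as $n\to\infty$. Our impossibility results hold for this weak requirement, while the bound we construct also supports general regression.

## 3 Proposed Method

### 3.1 Preliminaries

#### 3.1.1 Two Endpoints from One Function

Define
$$
G(q,y)=q+b(y-q)_+-a(q-y)_+,\qquad h_P(q)=\mathbb E_P\,G(q,Y).
$$
The sharp endpoint is
$$
\mu^\sharp(P)=a\,\mathbb E_PY+(1-a)\min_q\Big\{q+\frac{\mathbb E_P(Y-q)_+}{p}\Big\}=\min_{q\in[0,1]}h_P(q) \tag{1}
$$
(Dorn et al., 2025; Oprescu et al., 2023, Result 1).

The endpoint $\overline\mu(P)$ is the unique *fixed point* of $h_P$ (Lemma 8), so it is valid. This makes it an expectile (Newey and Powell, 1987). The representation of expectiles as extremal weighted means is known (Delbaen, 2013), and Yadlowsky et al. (2022) use it for Rosenbaum's sensitivity model.

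#### 3.1.2 Learning a Bound from a Score

Let $I=[0,c_{\max}]$ contain the range of $B$. A *$k$-score* for $B$ is a bounded function $\psi(c;y_1,\dots,y_k)$, uniformly Lipschitz in $c\in I$, whose mean $\Psi_P(c)$ under $P^{\otimes k}$ satisfies
$$
\Psi_P(B(P))=0,\qquad \Psi_P(c')-\Psi_P(c)\ge\kappa(c'-c)\quad(c'>c)
$$
for some $\kappa>0$ and all $P$. For example, $c-G(c,y)$ is a 1-score for $\overline\mu$. The following consequence is standard.

**Proposition 1.** *Suppose that $B$ has a $k$-score. Then $R_{n,k}(B)=O(n^{-1/2})$. If $f^*(x)=B(P_x)$ belongs to a finite class $\mathcal F$ of $I$-valued functions, then any minimizer $\hat f\in\mathcal F$ of $\sum_i\int_0^{f(x_i)}\psi(c;Y_{i1},\dots,Y_{ik})\,dc$ satisfies, with probability at least $1-\eta$,*
$$
\frac1n\sum_i\{\hat f(x_i)-f^*(x_i)\}^2\le\frac{8\|\psi\|_\infty^2\log(|\mathcal F|/\eta)}{\kappa^2n}.
$$

Appendix A contains the proof. Neither the dimension of $x$ nor the complexity of $x\mapsto P_x$ appears in these rates.

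### 3.2 A Nearly Sharp Bound for a Fixed Degree of Similarity, $k$

The obvious approach is to regress a fixed pseudo-outcome computed from the $k$ outcomes. Its mean under $\mathrm{Bernoulli}(s)$ is a polynomial of degree at most $k$ in $s$, whereas $\mu^\sharp$ is piecewise linear with a kink at $s=p$. The best uniform approximation of $|s-p|$ on $[0,1]$ by such polynomials has error of order $1/k$ (Bernstein, 1938). Every valid bound of this kind therefore has excess at least of order $1/k$.

We instead detect whether $h_P$ dips below a candidate value $c$. If it does not, then $h_P-c$ takes values in $[0,b]$, so the threshold to be detected lies at an *end* of the range. Polynomials of degree $m$ resolve distances of order $m^{-2}$ there. The same effect underlies the polynomial approximation of OR by Nisan and Szegedy (1994).

For $k\ge4$, let $m$ be the largest odd integer with $8m-4\le k$, and put $\varepsilon=b/m^2$. Define polynomials $D$ and $\phi$ by
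$$
D(b\sin^2\vartheta)=\frac{\sin m\vartheta}{m\sin\vartheta},\qquad \phi(t)=\frac1\varepsilon\int_t^bD(s)^4\,ds .
$$
Here $D^4$ is a Jackson kernel, and $\phi$ has degree $2m-1$. For $c\ge0$, set $f(q)=\phi(h_P(q)-c)$ on $[0,1]$ and $f(q)=0$ elsewhere.

A dip in $h_P$ is now a peak in $f$, of unknown width. Simply integrating $f$ would confuse a wide, low peak with a narrow, high one. We therefore compare each point with its neighbors at all scales, using the dilation-invariant measure $dq\,dw/w^2$:
$$
\Phi_P(c)=\int_{1/m^2}^\infty\int_0^1\{f(q)-f(q-w)\}^2\{f(q)-f(q+w)\}^2\,dq\,\frac{dw}{w^2}. \tag{2}
$$
Our bound $B_k(P)$ is the unique zero of
$$
\Psi_P(c)=\int_0^c\Phi_P(s)\,ds+\varepsilon(c-31). \tag{3}
$$
For $k<4$ we set $B_k=\overline\mu$.

**Theorem 2.** *For every $k\ge1$, the bound $B_k$ has a $k$-score, and for every law $P$ on $[0,1]$,*
$$
\mu^\sharp(P)\le B_k(P)\le\mu^\sharp(P)+\frac{2800\,b}{k^2}.
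$$

Appendix B proves Theorem 2.

### 3.3 Computing the Score

The integrand in (2) is a polynomial of degree at most $4(2m-1)\le k$ in values of $h_P$. Replace each monomial $h_P(q_1)\cdots h_P(q_j)$ by $G(q_1,y_1)\cdots G(q_j,y_j)$. By independence, this turns (3) into an unbiased score, which can be used in Proposition 1. No density or quantile model is fitted.

Sharp CATE endpoints are differences of sharp endpoints for the two arms (Oprescu et al., 2023, Result 1). Using $B_k$ in both arms therefore gives a CATE interval that contains the identified set and overshoots it by at most $5600\,\Gamma/k^2$ at either end.

### 3.4 Tightness of the Bound

**Theorem 3.** *Suppose that*

*i. $B$ is valid, and*

*ii. $B$ is $k$-learnable.*

*Then the excess of $B$ is at least $\dfrac{1-a}{64(k+1)^2}$.*

Appendix C proves Theorem 3. It assumes no regularity of $B$ and no rate of convergence. Together, Theorems 2 and 3 show that, for fixed $e$ and $\Gamma$,
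$$
\inf\{\text{excess of }B:\ B\text{ valid and }k\text{-learnable}\}\asymp k^{-2}.
$$
The order is the same whether we require consistency or the rate $n^{-1/2}$.

### 3.5 Optimality of the Ignorance Interval

The bound $B_k$ is close to sharp everywhere, but for some laws it is slightly larger than $\overline\mu$. We now ask whether $\overline\mu$ can be improved without such a concession.

**Theorem 4.** *Suppose that*

*i. $B$ is valid, and*

*ii. $B(\delta_c)=c$ for every point mass $\delta_c$.*

*Then, for every $n$,*
$$
R_{n,1}(B)\ge\frac{ap}{2}\sup_P\{\overline\mu(P)-B(P)\}.
$$
*Hence $\overline\mu$ is the pointwise smallest 1-learnable bound satisfying i and ii.*

For example, take $e=1/2$ and $\Gamma=3$. The laws $\mathrm{Bernoulli}(0.1)$ and $\delta_{0.2}$ both have sharp endpoint $0.2$. Their $1{:}3$ mixture has sharp endpoint $0.21$. Without look-alikes, a population containing the two types cannot be distinguished from one in which everybody follows the mixture.

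Condition ii cannot be dropped, since $h_P(q)$ is valid and 1-learnable for each fixed $q$.

The next result holds for any fixed number of look-alikes. Call $B$ *regular* if, for some $r>0$,
$$
B(P')-B(P)\ge r\,(\mathbb E_{P'}Y-\mathbb E_PY)
$$
whenever $P'$ stochastically dominates $P$. Both $\overline\mu$ and $\mu^\sharp$ are regular.

**Theorem 5.** *Suppose that*

*i. $B$ is regular,*

*ii. $\mu^\sharp\le B\le\overline\mu$, and*

*iii. $B(P)<\overline\mu(P)$ for at least one law $P$.*

*Then $\inf_n n^{1/4}R_{n,k}(B)>0$ for every $k$. The exponent is optimal: $B(P)=\min\{\overline\mu(P),\,b\,\mathbb E_PY\}$ satisfies i–iii and has $R_{n,2}(B)=O(n^{-1/4})$.*

Appendix D proves Theorems 4 and 5.

## 4 Examples

### 4.1 Ordinal Outcomes

Clinical outcomes are often recorded on a short scale. The sharp endpoint is then learnable, at a price set by the number of levels.

**Theorem 6.** *Suppose that all the laws $P_i$ are supported on known levels $y_1<\dots<y_J$, with $J\ge2$. Then*
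$$
R_{n,k}(\mu^\sharp)\asymp
\begin{cases}
1,&k<J-1,\\
k^{-1/2}\,n^{-1/(2(J-1))},&k\ge J-1,
\end{cases}
$$
*uniformly in $n$ and $k$, with constants depending only on $e$, $\Gamma$ and the levels.*

Appendix E gives the estimator and the proof. On a five-point scale, the sharp endpoint needs groups of four and converges at rate $n^{-1/8}$ for fixed $k$. The endpoint $\overline\mu$ needs no look-alikes and converges at rate $n^{-1/2}$. In each case the endpoint being estimated is the one assumed constant.

### 4.2 High-Dimensional Covariates

Now let look-alikes arise by chance. We observe $N=\lceil2^{\rho d}\rceil$ independent pairs $(X,Y)$ from arm $t$, with $X$ uniform on $\{0,1\}^d$ and $B(P_x)=\theta$ for all $x$. Let $\rho(B)$ be the infimum of the $\rho>0$ for which $\theta$ can be estimated consistently, uniformly over such models, as $d\to\infty$.

**Corollary 7.** *If $k$ is the least integer for which $B$ is $k$-learnable, then $\rho(B)=1-1/k$. If there is no such integer, then $\rho(B)\ge1$. In particular:*

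*i. $\rho(\overline\mu)=0$.*

*ii. Every bound that satisfies the assumptions of Theorem 4 and is somewhere below $\overline\mu$ has $\rho(B)\ge1/2$.*

*iii. The least exponent among valid bounds with excess at most $\eta$ is $1-\Theta(\sqrt\eta)$ as $\eta\to0$.*

Appendix F proves Corollary 7.

## 5 Conclusion

Similarity limits which bound on hidden confounding can be learned at all. With groups of $k$ look-alikes, the unavoidable distance from the sharp bound is of order $k^{-2}$. The ignorance interval needs no look-alikes, and no regular refinement of it keeps the parametric rate.

Our results concern bounded outcomes, known propensities, and structure placed on each arm's endpoint. We have not optimized constants, and the constant in Proposition 1 for $B_k$ may grow quickly with $k$. The construction establishes the optimal order, but we make no claim about its practical performance.

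## A Endpoints and Basic Tools

**Lemma 8.** *Let $S(y)=P(Y>y)$.*

*(a) On $[0,1]$, $h_P$ is convex and $b$-Lipschitz, with values in $[0,b]$. The function $c-h_P(c)$ has slopes in $[a,b]$ and vanishes at $\overline\mu(P)$.*

*(b) Any $q$ with $P(Y>q)\le p\le P(Y\ge q)$ minimizes $h_P$, and*
$$
\mu^\sharp(P)=\int_0^1\{bS(y)-(b-a)(S(y)-p)_+\}\,dy\in[0,1]. \tag{4}
$$

*(c) For $c\in[0,1]$ and $0\le\lambda\le p$,*
$$
\mu^\sharp((1-\lambda)\delta_c+\lambda P)=c+\lambda\{h_P(c)-c\}.
$$

*(d) Both $\mu^\sharp$ and $\overline\mu$ are regular.*

*Proof.* We have $h_P(0)=b\,\mathbb EY$, $h_P(1)\le1$ and $G(q,y)\ge y$. Almost everywhere,
$$
h_P'=1-a-(b-a)S=(b-a)(p-S).
$$
Since $S$ is nonincreasing, these facts give (b) and the claims about shape and slopes in (a). Further, $\overline\mu(P)\le c$ holds exactly when $\sup_w\mathbb E[w(Y)(Y-c)]\le0$. This supremum equals $h_P(c)-c$, which completes (a).

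The mixture in (c) puts mass at most $p$ above $c$ and mass at least $1-p>p$ at $c$. By (b), its minimizer is $q=c$, and the formula follows by linearity of $h$ in the law.

For (d), $G(q,\cdot)$ has slope at least $a$. A stochastic increase that raises the mean by $\Delta$ thus raises $h_P$ everywhere by at least $a\Delta$. The minimum rises by at least $a\Delta$, and the fixed point by at least $a\Delta/b$. ∎

**Lemma 9.** *For $j=0,1$, let $\nu_j$ be a finitely supported prior on $\{P:B(P)=\theta_j\}$, and let $Q_j=\int P^{\otimes k}\,d\nu_j$. If $\chi^2(Q_1\|Q_0)\le1/(2n)$, then $R_{n,k}(B)\ge|\theta_1-\theta_0|/2$. Also, if $B$ is discontinuous in total variation, then $\inf_nR_{n,k}(B)>0$.*

*Proof.* Draw the $P_i$ independently from $\nu_j$, so that the data have law $Q_j^{\otimes n}$. An estimator with smaller error would give a test whose two error probabilities are at most $1/4$. This requires total variation at least $1/2$, whereas
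$$
\mathrm{TV}(Q_0^{\otimes n},Q_1^{\otimes n})\le\tfrac12\sqrt{(1+\chi^2)^n-1}<\tfrac12 .
$$
For the last claim, take $P^{(l)}\to P$ in total variation with $|B(P^{(l)})-B(P)|$ bounded away from zero. For each $n$, the same testing argument applies to point priors at $P$ and $P^{(l)}$ once $l$ is large. ∎

**Lemma 10.** *Let $\zeta_1,\dots,\zeta_n$ be independent random Lipschitz functions on an interval $W$, with $\mathbb E\zeta_i(c)^2\le C^2$ for all $c$ and $\mathbb E\zeta_i'(c)^2\le C^2/|W|^2$ for almost all $c$. Then*
$$
\mathbb E\sup_W\Big|\frac1n\sum_i(\zeta_i-\mathbb E\zeta_i)\Big|\le\frac{2C}{\sqrt n}.
$$

*Proof.* Bound the supremum by the absolute value at one endpoint plus the integral of the absolute derivative. Each has expectation at most $C/\sqrt n$ by Cauchy–Schwarz. ∎

*Proof for Proposition 1.* Let $\hat\Psi$ be the average score over the groups and let $\Psi$ be its mean. A minimizer $\hat\theta$ of $|\hat\Psi|$ on $I$ satisfies $\kappa|\hat\theta-\theta|\le|\Psi(\hat\theta)|\le2\sup_I|\hat\Psi-\Psi|$. Lemma 10 and Markov's inequality give the first claim.

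For $f\in\mathcal F$, put $d_i=|f(x_i)-f^*(x_i)|$. The loss of $f$ minus that of $f^*$ is a sum of independent terms with means at least $\kappa d_i^2/2$ and absolute values at most $\|\psi\|_\infty d_i$. By Hoeffding's inequality, the sum is nonpositive with probability at most $\exp\{-\kappa^2\sum_id_i^2/(8\|\psi\|_\infty^2)\}$. A union bound finishes the proof. ∎

## B The Nearly Sharp Bound

*Proof for Theorem 2.* For $k<4$, it suffices that $\overline\mu$ has a 1-score and excess at most 1. Let $k\ge4$. Write $U=\mu^\sharp(P)$, and let $q^*\in[0,1]$ minimize $h=h_P$.

**The polynomial.** Since $m$ is odd, $D$ has degree $(m-1)/2$. It has $D(0)=1$, and its roots are the positive numbers $b\sin^2(j\pi/m)$, $1\le j\le(m-1)/2$. Hence $D\ge1$ on $(-\infty,0]$. On $(0,b]$, its definition gives $D(s)^4\le\min\{1,\varepsilon^2/s^2\}$. Thus $\phi$ is nonincreasing, is nonnegative on $(-\infty,b]$, and satisfies
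$$
\phi(t)\le\min\{2,\varepsilon/t\}\quad(0<t\le b),\qquad \phi'(t)\le-1/\varepsilon\quad(t\le0). \tag{5}
$$

**Below the sharp endpoint.** By Lemma 8(a), $f$ is nonnegative and unimodal on $\mathbb R$, with maximum $H=\phi(U-c)$. Its total variation measure $V$ has mass $2H$. For almost every $(q,w)$, the product of squares in (2) is at most
$$
H^2\,V((q-w,q))\,V((q,q+w)).
$$
For any $s<s'$,
$$
\int_s^{s'}\int_{\max(q-s,\,s'-q)}^\infty\frac{dw}{w^2}\,dq=2\log2 .
$$
By Tonelli's theorem,
$$
\Phi_P(c)\le2\log2\cdot H^2\,(V\otimes V)\{s<s'\}\le4\log2\cdot H^4 .
$$
Using (5),
$$
\int_0^U\Phi_P(c)\,dc\le4\log2\int_0^\infty\min\{2,\varepsilon/t\}^4\,dt=\frac{128\log2}{3}\,\varepsilon<30\varepsilon .
$$
Since $U\le1$, we obtain $\Psi_P(U)<0$.

**Above the sharp endpoint.** Let $c=U+t$ with $t\ge\varepsilon$. The set $A=\{q\in[0,1]:h(q)\le U+t/4\}$ is an interval containing $q^*$. Because $h$ is $b$-Lipschitz, its length $\ell$ is at least $\min\{1,t/(4b)\}\ge1/(4m^2)$.

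Take $q\in A$ and $w\ge4\ell$, so that $(q,w)$ lies in the domain of (2). Then $f(q)\ge\phi(-3t/4)$, and each point $q\pm w$ is at distance at least $3\ell$ from $q^*$.

If $q\pm w$ lies in $[0,1]$, then $h(q^*\pm\ell)\ge U+t/4$ on the corresponding side, since otherwise $A$ would be longer than $\ell$. Convexity gives $h(q\pm w)\ge U+3t/4$, and so $f(q\pm w)\le\phi(-t/4)$. This last inequality also holds outside $[0,1]$, where $f=0$.

By (5), both differences in (2) are therefore at least $t/(2\varepsilon)$. Hence
$$
\Phi_P(U+t)\ge\ell\cdot\frac1{4\ell}\Big(\frac t{2\varepsilon}\Big)^4=\frac{t^4}{64\varepsilon^4}.
$$
The integral of the right side over $t\in[\varepsilon,7\varepsilon]$ is $(7^5-1)\varepsilon/320>52\varepsilon$. It follows that $\Psi_P(U+7\varepsilon)>0$.

**The root and its score.** Since $\Phi_P\ge0$, the function $\Psi_P$ increases with slope at least $\varepsilon$. Its zero lies in $(U,U+7\varepsilon)$. Maximality of $m$ gives $k<8m+12\le20m$, so $7\varepsilon\le2800\,b/k^2$.

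On $I=[0,1+7b]$, the unbiased version of the integrand in Section 3.3 is uniformly bounded, and the measure in (2) is finite. The resulting $\psi$ is bounded and uniformly Lipschitz in $c$, so it is a $k$-score with $\kappa=\varepsilon$. ∎

## C The Lower Bound on the Excess

*Proof for Theorem 3.* We construct a quadratic curve of laws along which $\mu^\sharp$ oscillates. Put $K=k+1$ and $u_i=(i-\tfrac12)/K$. For $u\in[0,1]$, let $P_u$ have survival function
$$
S_u(y)=
\begin{cases}
p\big(1+\frac{u-u_i}{4}\big),& \frac{i-1}{2K}\le y<\frac i{2K},\quad 1\le i\le K,\\[4pt]
p\big(\frac12-\frac u4+\frac{b-a}{b}\cdot\frac{u^2}8\big),&\frac12\le y<1 .
\end{cases}
$$
The values in the first line decrease in $i$ and lie in $[3p/4,5p/4]$. The second line lies in $[p/4,p/2]$. So $P_u$ is a law on a fixed finite set, with probabilities of degree at most two in $u$.

By (4) and $(b-a)p=1-a$,
$$
\mu^\sharp(P_u)=c_0+\frac{1-a}{16}\Big\{u^2-\frac2K\sum_i(u-u_i)_+\Big\},\qquad c_0=\frac{11bp}{16}.
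$$
When $|u-j/K|\le1/(2K)$, the expression in braces equals $(u-j/K)^2$. At consecutive multiples of $1/(2K)$, the sharp endpoint therefore alternates between $c_0$ and $c_0+\Delta$, where $\Delta=(1-a)/(64K^2)$.

Suppose that $B$ has excess $\eta<\Delta$. At these same points, $B(P_u)$ is alternately at most $c_0+\eta$ and at least $c_0+\Delta$. By Lemma 9 and learnability, it is continuous in $u$.

Fix distinct $\theta_0,\theta_1\in(c_0+\eta,c_0+\Delta)$. Choosing one point in each of the $2K$ intervening open intervals, we find $v_0<\dots<v_{2k+1}$ with $B(P_{v_j})=\theta_{j\bmod2}$.

The divided-difference weights $w_j=\prod_{i\ne j}(v_j-v_i)^{-1}$ alternate in sign and annihilate all polynomials of degree at most $2k$. Every probability of $P_u^{\otimes k}$ is such a polynomial, so
$$
\sum_{j\text{ even}}|w_j|\,P_{v_j}^{\otimes k}=\sum_{j\text{ odd}}|w_j|\,P_{v_j}^{\otimes k}.
$$
Dividing by the common total mass gives priors with $Q_0=Q_1$. Lemma 9 yields $R_{n,k}(B)\ge|\theta_1-\theta_0|/2$ for all $n$, contradicting learnability. ∎

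## D Optimality of the Ignorance Interval

*Proof for Theorem 4.* Suppose that $c=B(P)<\overline\mu(P)$. Validity gives $c\in[0,1]$. Let $P'=(1-p)\delta_c+pP$. By Lemma 8(a,c),
$$
B(P')\ge\mu^\sharp(P')=c+p\{h_P(c)-c\}\ge c+ap\{\overline\mu(P)-c\}.
$$
Let $\nu_0$ give weights $1-p$ and $p$ to $\delta_c$ and $P$, both of which have $B=c$. Let $\nu_1$ be concentrated at $P'$. For $k=1$ we have $Q_0=Q_1$, and Lemma 9 gives the inequality. Finally, $\overline\mu$ satisfies i and ii and is 1-learnable by Proposition 1. ∎

*Proof for Theorem 5.* By Lemma 9, we may assume that $B$ is continuous in total variation. Take $P$ with $B(P)<c=\overline\mu(P)$.

**A plane of laws.** Validity excludes $P=\delta_c$. Since $h_P(c)=c$, the law $P$ has mass on both sides of $c$. Let $P_-$ and $P_+$ be its conditional laws on $\{Y<c\}$ and $\{Y>c\}$. For $z=(\lambda,t)$ put
$$
P_z=(1-\lambda)\delta_c+\lambda P+t(P_+-P_-),\qquad B(z)=B(P_z).
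$$
We have $\overline\mu(P_{\lambda,0})=c$ for all $\lambda\in[0,1]$. Lemma 8(c) gives $\mu^\sharp(P_{\lambda,0})=c$ for $\lambda\le p$. By assumption ii, $B(\lambda,0)=c$ for $\lambda\le p$.

By continuity, $B(\lambda_2,0)<c$ for some $\lambda_2\in(p,1)$. Choose $t_0>0$ so that the weights of $P_-$, $\delta_c$ and $P_+$ in $P_z$ are bounded away from zero on $[p/2,\lambda_2]\times[-2t_0,2t_0]$. On this rectangle, regularity makes $B$ increase in $t$ at rate at least some $r'>0$.

**The level set leaves a line.** Let
$$
Z=\{z\in[p/2,\lambda_2]\times[-t_0,t_0]:B(z)=c\}.
$$
Put $\lambda_1=\inf\{\lambda:B(\lambda,0)<c\}\in[p,\lambda_2)$ and $z_*=(\lambda_1,0)$. Then $z_*\in Z$.

There are $\lambda$ arbitrarily close to $\lambda_1$ with $B(\lambda,0)<c$. For those close enough, $Z$ contains a point $(\lambda,t)$ with $0<t\le\{c-B(\lambda,0)\}/r'$. So $z_*$ is a limit of points of $Z$ off the line $t=0$.

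Any polynomial $g$ that vanishes on $Z$ vanishes on $[p/2,p]\times\{0\}$, so it factors as $g=t\,g_1$. The polynomial $g_1$ vanishes at the points just constructed, and hence at $z_*$. Therefore $\partial_tg(z_*)=0$.

By finite-dimensional linear algebra, there are finitely many points $z_i\in Z$ and real weights $w_i$ such that
$$
\partial_tg(z_*)=\sum_iw_i\,g(z_i)\qquad\text{for all polynomials }g\text{ of degree at most }k. \tag{6}
$$
Taking $g=1$ gives $\sum_iw_i=0$.

**Two close mixtures.** For small $\varepsilon>0$, lower the $t$-coordinates of $z_*$ and of each $z_i$, by at most $\varepsilon/r'$, to reach points $z_*'$ and $z_i'$ where $B=c-\varepsilon$. Write $z_*'=z_*-(0,s)$, and let $w_i^\pm$ be the positive and negative parts of $w_i$. For each fixed $g$ of degree at most $k$, Taylor's formula and (6) give
$$
g(z_*')+s\sum_iw_i^+g(z_i')=g(z_*)+s\sum_iw_i^-g(z_i)+O(\varepsilon^2).
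$$
The weights on the two sides have the same total. After normalization, they define priors on the levels $c-\varepsilon$ and $c$.

The signs of $Y_1-c,\dots,Y_k-c$ are sufficient for $z$. Each of the $3^k$ sign patterns has a probability that is a polynomial of degree at most $k$ in $z$ and is bounded below on the rectangle. Hence $\chi^2(Q_1\|Q_0)=O(\varepsilon^4)$. Lemma 9 applies with $\varepsilon$ a small multiple of $n^{-1/4}$.

**The exponent is attained.** The bound $\min\{\overline\mu(P),b\,\mathbb E_PY\}$ is valid because $b\,\mathbb E_PY=h_P(0)$. It is regular as a minimum of regular bounds. Under $\mathrm{Bernoulli}(s)$ with $0<s<p$, it equals $bs$, which is less than $\overline\mu=bs/\{bs+a(1-s)\}$. Define
$$
\hat\Psi(c)=\frac1n\sum_i\{G(c,Y_{i1})-c\}(bY_{i2}-c),\qquad c\in[0,1].
$$
Its mean $\Psi$ satisfies $\Psi(\theta)=0$ and $\Psi(c)\ge a(\theta-c)^2$ for $c<\theta$. By Lemma 10, for a suitable $C$ we have $\sup|\hat\Psi-\Psi|\le Cn^{-1/2}$ with probability at least $3/4$. On that event, the smallest $c$ with $\hat\Psi(c)\le Cn^{-1/2}$ lies in $[\theta-(2C/a)^{1/2}n^{-1/4},\,\theta]$. ∎

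## E Ordinal Outcomes

*Proof for Theorem 6.* Put $M=J-1$. Constants $C$ may change between lines and depend only on $e$, $\Gamma$ and the levels.

**Upper bound.** The case $k<M$ is trivial, so let $k\ge M$ and $\sigma=k^{-1/2}$.

By Lemma 8(b), $\mu^\sharp(P)=\min_jh_P(y_j)$. The two extreme terms can be merged:
$$
\min\{h_P(y_1),h_P(y_J)\}=\gamma(\mathbb E_PY),\qquad \gamma(s)=\min\{y_1+b(s-y_1),\ y_J-a(y_J-s)\}.
$$
The function $\gamma$ is an increasing bijection of $\mathbb R$ with slopes in $[a,b]$. Define
$$
T_1(c;y)=y-\gamma^{-1}(c),\qquad T_j(c;y)=G(y_j,y)-c\quad(2\le j\le M),
$$
and $\xi_{ij}(c)=\mathbb E_{P_i}T_j(c;Y)$. These functions decrease in $c$ at rates between $1/b$ and $1/a$. For every $i$, we have $\min_j\xi_{ij}(\theta)=0$.

Let $\tilde\theta$ be the sharp endpoint of the empirical law of group 1. By (4), $\mathbb E|\tilde\theta-\theta|\le b\sigma/2$. With probability at least $7/8$, therefore, $\theta$ lies in
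$$
W=[\tilde\theta-4b\sigma,\tilde\theta+4b\sigma]\cap[0,1].
$$
This settles $n=1$. For $n\ge2$, condition on group 1 and suppose that $\theta\in W$.

If $k\ge2M$, form $2M$ disjoint batches of size $\lfloor k/(2M)\rfloor$ in each remaining group. Let $\hat\xi_{ij}$ and $\tilde\xi_{ij}$ be the averages of $T_j$ over batches $j$ and $M+j$. If $M\le k<2M$, use observation $j$ for $\hat\xi_{ij}$ and set $\tilde\xi_{ij}=0$. In both cases these estimates are mutually independent, $\hat\xi_{ij}$ is unbiased, and all have mean squared error at most $C\sigma^2$ on $[0,1]$. Set
$$
\hat\Psi(c)=\frac1{n-1}\sum_{i=2}^n\prod_{j=1}^M\frac{\hat\xi_{ij}(c)}{\sigma+|\tilde\xi_{ij}(\tilde\theta)|},\qquad \Psi=\mathbb E\hat\Psi .
$$

Write $d_{ij}=|\xi_{ij}(\tilde\theta)|$. On $W$ we have $\mathbb E\hat\xi_{ij}(c)^2\le C(\sigma+d_{ij})^2$. Also,
$$
\frac{\sigma+d_{ij}}{\sigma+|\tilde\xi_{ij}(\tilde\theta)|}\le1+\frac{|\tilde\xi_{ij}(\tilde\theta)-\xi_{ij}(\tilde\theta)|}{\sigma}.
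$$
Each factor in $\hat\Psi$ thus has second moment at most $C$, and its derivative is at most $1/(a\sigma)$ in absolute value. By independence and Lemma 10, there is a constant $C_1$ such that
$$
\sup_W|\hat\Psi-\Psi|\le C_1n^{-1/2} \tag{7}
$$
with probability at least $7/8$.

We have $\Psi(\theta)=0$, since each product has a factor of mean zero. For $c\in W$ with $c<\theta$, we have $\xi_{ij}(c)\ge(\theta-c)/b$. By Jensen's inequality, the mean of each factor is at least
$$
\frac{\xi_{ij}(c)}{C\sigma+\xi_{ij}(c)}\ge\frac{\theta-c}{C'\sigma},
$$
where we used $\theta-c\le8b\sigma$. Hence $\Psi(c)\ge\{(\theta-c)/(C'\sigma)\}^M$.

Let $\hat\theta$ be the smallest $c\in W$ with $\hat\Psi(c)\le C_1n^{-1/2}$, or $\tilde\theta$ if there is none. Under (7), $\hat\theta\le\theta$ and $\Psi(\hat\theta)\le2C_1n^{-1/2}$. So $|\hat\theta-\theta|\le C\sigma n^{-1/(2M)}$ with overall probability at least $3/4$.

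**Lower bound.** We use priors with matching moments, as in Lepski et al. (1999), here confined to level sets. For $z=(u,v)$, let $P_z$ be the law on the levels whose survival function on $[y_i,y_{i+1})$ is
$$
S_i=p+\varepsilon(u-i)\quad(1\le i<M),\qquad S_M=p/2+\varepsilon v .
$$
For $z$ in a fixed bounded set and small $\varepsilon$, this is a valid law. Each of its masses either equals $\varepsilon$ regardless of $z$ or is bounded away from zero. With $\Delta_i=y_{i+1}-y_i$, formula (4) gives $\mu^\sharp(P_z)=\text{const}+\varepsilon F(z)$, where
$$
F(u,v)=b\Delta_Mv+\sum_{i<M}\Delta_i\min\{a(u-i),\,b(u-i)\}.
$$

The curve $\{F=0\}$ contains segments of $M$ distinct lines, so no nonzero polynomial of degree less than $M$ vanishes on it. We can therefore fix points $z_1,\dots,z_L$ on the curve whose evaluation functionals form a basis for the dual of that polynomial space. Let $\nu_0$ be uniform on these points.

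For a small fixed $\eta>0$, evaluation at the points $z_l+(0,\eta)$ is still a basis. By continuity, the coordinates of $\nu_0$ in that basis are positive. They define a probability measure $\nu_1$ on the shifted points with the same moments as $\nu_0$ below order $M$. The two priors lie on levels of $\mu^\sharp$ that differ by $b\Delta_M\eta\varepsilon$.

If $k<M$, then $Q_0=Q_1$, and Lemma 9 applies with a fixed $\varepsilon$.

If $k\ge M$, put $r_z=dP_z/dP_{z_1}-1$. This is affine in $z$, and $\|r_z\|^2\le C\varepsilon^2$ in $L^2(P_{z_1})$ on the supports of the priors. Let $\nu=\nu_1-\nu_0$. Since $Q_0\ge P_{z_1}^{\otimes k}/L$,
$$
\chi^2(Q_1\|Q_0)\le L\iint(1+\langle r_z,r_{z'}\rangle)^k\,d\nu(z)\,d\nu(z')\le4L\sum_{j\ge M}\frac{(Ck\varepsilon^2)^j}{j!}.
$$
The terms with $j<M$ in the binomial expansion vanish by moment matching. For $k\varepsilon^2\le1$, the right side is at most $C(k\varepsilon^2)^M$. Lemma 9 applies with $\varepsilon$ a small multiple of $k^{-1/2}n^{-1/(2M)}$. ∎

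## F High-Dimensional Covariates

*Proof for Corollary 7.* Suppose that $B$ is $k$-learnable and $1-1/k<\rho<1$. The number of covariate values observed at least $k$ times has mean asymptotic to $N^k2^{-d(k-1)}/k!$, which diverges. Its variance is at most its mean, because multinomial counts are negatively associated. So this number diverges in probability. Conditional on the covariates, keeping $k$ outcomes at each such value gives the model of Section 2. Taking the median of estimates from a growing number of large disjoint blocks of groups gives uniform consistency. Thus $\rho(B)\le1-1/k$.

Conversely, suppose that uniformly consistent estimation is possible at some $\rho<k/(k+1)$. Given $2^d$ groups of size $k$, label them by $\{0,1\}^d$. Draw $N$ uniform labels and answer each draw with an unused outcome from that group. This simulates the independent sample unless some label occurs more than $k$ times, an event of probability at most $N^{k+1}2^{-dk}\to0$. Hence $R_{2^d,k}(B)\to0$. Since $R_{n,k}$ is nonincreasing in $n$, the bound $B$ is $k$-learnable.

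These two implications prove the claims about $\rho(B)$. Statement i follows from Proposition 1, statement ii from Theorem 4, and statement iii from Theorems 2 and 3. ∎
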